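# The Exact Completion Threshold of Core Tensor Schatten 1-Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Core tensor Schatten 1-norm minimization completes a tensor by fitting a Tucker model of overestimated rank $R$ and penalizing the unfoldings of its core. It was designed to be robust to the choice of $R$, but the number of entries it needs has not been known. We determine this number for every order $N\ge3$ and every $R$ above the true rank. For an incoherent $I\times\cdots\times I$ tensor of constant rank, the threshold for exact completion is, up to polylogarithmic factors,

$$I^{\frac{2N-3}{N-1}}R^{\frac{N-3}{N-1}}+I^{\frac{2N-5}{N-2}}R^{\frac{N-3}{N-2}}+R^{N-1}.$$

Both bounds hold for each such tensor, whatever its condition number. A single surplus rank therefore forces at least about $I^{3/2}$ samples. In order three, further overestimation is free until $R=I^{3/4}$. For bounded $R$, fewer than $I^2$ entries suffice in every order, whereas the convex model needs about $I^{N-1}$.

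## 1 Introduction

Two models dominate low-rank tensor completion. Weighted Tucker decomposition has few parameters, but it needs the correct rank. Schatten 1-norm minimization (SNM) [2, 3] needs no rank, but it works with very large unfoldings and requires many samples. Liu, Shang, Fan, Cheng and Cheng [1] combined the two by choosing a generous rank $R$ and penalizing the Schatten 1-norm of the core. In their experiments the combination was more accurate than either parent, and insensitive to $R$. Their recovery bound does not explain this. It contains a data-dependent constant, does not give exact recovery, and is informative only beyond $RI^{N-1}\log I$ samples.

More is known about other models. At rank $r$, convex SNM needs on the order of $rI^{N-1}$ Gaussian measurements [4, 5], and a similar number of entries suffices [6]. At constant rank and up to logarithms, the square norm uses $I^{\lceil N/2\rceil}$ samples [5] and the tensor nuclear norm uses $I^{N/2}$ [7, 8]. The latter is also the scale of the standard polynomial-time guarantees [9, 10]. Norms that enforce incoherence reach $I^{3/2}$ for exact recovery [8] and $I$ for approximate recovery [11]. A generic tensor of known constant CP rank is identified by $O(I\log I)$ entries [12]. The closest interpolation result is that of Zheng and Tomioka [13], whose denoising bound for a different norm involves $\sqrt I+\sqrt{R^{N-1}}$. None of these results says what an overestimated rank costs in the model of [1].

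We answer this question with matching upper and lower bounds. The main difficulty is that competing tensors need not be incoherent. They can place large values on the sampled entries at almost no cost in norm, so restricted isometry fails. We instead control *most* sampled values inside every set of slices, even when those slices contain far fewer samples than the competitor has parameters.

## 2 Notations and Background

Throughout, $N\ge3$ is fixed, $I\ge 2$, and $C,c$ denote positive constants depending only on $N$. We regard a tensor as a function on its index set, equipped with the uniform probability measure. Thus $\|\mathcal X\|_{L^1}$ is its mean absolute entry and $\|\mathcal X\|_{L^2}$ is its root mean square entry.

### 2.1 Tensor Decompositions and Ranks

Let $\mathcal X_{(n)}$ be the mode-$n$ unfolding of $\mathcal X$. We write $n\text{-rank}(\mathcal X)\le R$ if every unfolding has rank at most $R$. The Schatten 1-norm is $\|\mathcal X\|_*=\sum_n\|\mathcal X_{(n)}\|_*$.

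**Definition 1.** *Let $\mu\ge1$. A nonzero tensor $\mathcal T\in\mathbb R^{I\times\cdots\times I}$ is $(r,\mu)$-incoherent if $n\text{-rank}(\mathcal T)\le r$ and the orthogonal projector $P_n$ onto the column space of $\mathcal T_{(n)}$ satisfies $\max_i(P_n)_{ii}\le\mu r/I$ for every $n$.*

We put $\kappa=(\mu r)^N$ and $L=\mu r\log(4I)$. Incoherence implies $\max_\omega|\mathcal T(\omega)|\le\sqrt\kappa\,\|\mathcal T\|_{L^2}$.

### 2.2 Low-Rank Tensor Completion

We observe $\mathcal T$ at $m$ independent uniform draws $\omega_1,\dots,\omega_m\in[I]^N$, which form the set $\Omega$. If $R>r$, the constraint $n\text{-rank}\le R$ alone does not identify $\mathcal T$ unless every entry is observed. Indeed, changing one missing entry raises each rank by at most one.

## 3 Core Tensor Schatten 1-Norm Minimization

### 3.1 Formulation

After the imputed entries are eliminated, the model of [1] reads

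$$\min_{\mathcal G,\ U_n\in St(I,R)}\ \|\mathcal G\|_*+\frac\lambda2\|\mathcal P_\Omega(\mathcal T-\mathcal G\times_1U_1\cdots\times_NU_N)\|_F^2, \tag{1}$$

where $St(I,R)$ is the set of $I\times R$ matrices with orthonormal columns. Such factors preserve the Schatten 1-norm [1, Theorem 1]. Hence the exact-fit limit $\lambda\to\infty$ of (1) is

$$\min_{\mathcal X}\ \|\mathcal X\|_*,\qquad\text{s.t. }\ \mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal T),\quad n\text{-rank}(\mathcal X)\le R. \tag{2}$$

For $R=I$ this is convex SNM.

### 3.2 The Threshold

**Definition 2.** *With $x=R^{N-3}/I$, let*

$$m_*(I,R)=I^2x^{1/(N-1)}+I^2x^{1/(N-2)}+R^{N-1}. \tag{3}$$

The first two terms come from a competitor that erases one slice of $\mathcal T$ and refits its samples with the surplus ranks. They correspond to slices with fewer and with more than $I$ samples. The last term comes from a competitor that stores all the samples in its core.

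**Table 1:** Order of $m_*$, with dominated terms omitted.

| $N$ | Threshold | Dominant term changes at |
|---|---|---|
| 3 | $I^{3/2}+R^2$ | $R=I^{3/4}$ |
| 4 | $I^{5/3}R^{1/3}+R^3$ | $R=I^{5/8}$ |
| 5 | $I^{7/4}R^{1/2}+R^4$ | $R=I^{1/2}$ |
| 6 | $I^{9/5}R^{3/5}+I^{7/4}R^{3/4}+R^5$ | $R=I^{1/3}$ and $R=I^{7/17}$ |

## 4 Theoretical Analysis

### 4.1 A Sampling Estimate

We first bound how large a low-rank tensor can be on the samples of $a$ slices. Let $\psi(y)=\min\{|y|,1\}$.

**Theorem 1.** *Let $1\le a,\rho\le I$ be integers, and draw $M=ad\le I^{N+2}$ independent uniform points from $[a]\times[I]^{N-1}$. Suppose that $K\ge\max\{2,\log I\}$, $\tau\ge2^NK^3$ and $d\ge\tau m_*(I,\rho)/I$. Then*

$$\mathbb E\sup_{\mathcal X}\frac1M\sum_{t=1}^M\psi\Big(\frac{\mathcal X(\omega_t)}{K^C\ell}\Big)\le\frac CK,\qquad \ell^2=1+\frac{\rho I}{a\sqrt\tau},$$

*where the supremum is over all tensors on this index set with $n\text{-rank}(\mathcal X)\le\rho$ and $\|\mathcal X\|_{L^2}\le1$.*

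The proof is in Appendix A. It borrows random projection from the theory of margins [14], a Cauchy–Schwarz and spectral argument from [9], and the iterated Khintchine inequality from [17].

### 4.2 Recovery Guarantee

**Theorem 2.** *There is $C=C(N)$ with the following property. Let $\mathcal T$ be $(r,\mu)$-incoherent, let $r<R\le I$, and let $m\ge L^Cm_*(I,R)$. With probability at least $1-I^{-10}$, every $\mathcal X$ with $n\text{-rank}(\mathcal X)\le R$ and $\|\mathcal X\|_*\le\|\mathcal T\|_*$ satisfies*

$$\|\mathcal X-\mathcal T\|_{L^1}\le L^C\Big(\frac1m\sum_{t=1}^m(\mathcal X-\mathcal T)(\omega_t)^2\Big)^{1/2}. \tag{4}$$

*In particular, $\mathcal T$ is the unique solution of (2).*

The proof is in Appendix B, and its last step is a small-ball argument in the spirit of [15].

Every minimizer of (1) has norm at most $\|\mathcal T\|_*$. So (4) shows that these minimizers converge to $\mathcal T$ as $\lambda\to\infty$. Inequality (4) also covers noise. If the observations have root mean square error at most $\epsilon$, and the constraint in (2) is relaxed to that tolerance, then the mean absolute error of any solution is at most $2L^C\epsilon$.

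### 4.3 A Matching Lower Bound

**Theorem 3.** *There is $C=C(N)$ with the following property. Let $\mathcal T$ be any $(r,\mu)$-incoherent tensor, let $r<R\le I$, and let $m\le L^{-C}m_*(I,R)$. With probability at least $1-1/L$, problem (2) has a feasible point $\mathcal X$ with $\|\mathcal X\|_*<\|\mathcal T\|_*$.*

The proof is in Appendix C. On this event, all minimizers of (1) have norm at most $\|\mathcal X\|_*$. They therefore stay away from $\mathcal T$, uniformly in $\lambda$.

## 5 Conclusions

We located the exact completion threshold of core tensor Schatten 1-norm minimization for all overestimated ranks. Robustness to the rank comes with a fixed initial cost. A generic incoherent rank-one tensor needs $O(I\log I)$ entries when $R=1$ [12], but about $I^{2-1/(N-1)}$ when $R=2$. Even so, the model improves polynomially on convex SNM whenever $R\le I^{1-\epsilon}$. For $N\ge4$, it also goes below $I^{N/2}$ whenever $R\le I^{N/(2N-2)-\epsilon}$.

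Two questions remain. Our bounds differ by a power of $\mu r\log I$, so they do not give the optimal dependence on a growing true rank. They also concern the model rather than the gHOI iteration of [1], and we do not claim that (2) can be solved in polynomial time.

---

# Supplementary Materials

## Notations

Put $k=N-1$. We write $\widehat{\mathbb E}$ for the average over the sample, $|\cdot|$ for the Euclidean norm, and $E_{ij}$ for the $I\times I$ matrix units. The function $\psi$ is 1-Lipschitz and subadditive. We use the following inequalities from [16].

**Property 1.** *Let $Y=\sum_tY_t$ be a sum of independent $n_1\times n_2$ random matrices. Put $v=\max\{\|\mathbb EYY^T\|_{op},\|\mathbb EY^TY\|_{op}\}$ and $n=n_1+n_2$.*

**I.** *If each $Y_t$ is a fixed matrix times a standard Gaussian or a random sign, then $\mathbb E\|Y\|_{op}\le\sqrt{2v\log n}$.*

**II.** *If $\mathbb EY_t=0$ and $\|Y_t\|_{op}\le\beta$, then $\mathbb E\|Y\|_{op}\le\sqrt{2v\log n}+\beta\log n$.*

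**III.** *If $Y_t\succeq0$ and $\|Y_t\|_{op}\le\beta$, then with probability at least $1-ne^{-u}$,*

$$\lambda_{\min}(Y)\ge\tfrac34\lambda_{\min}(\mathbb EY)-C\beta u,\qquad\lambda_{\max}(Y)\le2\lambda_{\max}(\mathbb EY)+C\beta u.$$

Applying I repeatedly gives the *iterated Khintchine inequality*. If $z^1,\dots,z^p$ are independent Gaussian or sign vectors, then

$$\mathbb E\Big\|\sum z^1_{c_1}\cdots z^p_{c_p}A_{c_1\cdots c_p}\Big\|_{op}\le(8\log D)^{p/2}\max\|A^{\rm flat}\|_{op}. \tag{5}$$

Here $A^{\rm flat}$ ranges over the $2^p$ block matrices obtained by making each $c_j$ a row index or a column index. The number $D$ bounds the sum of their two dimensions.

## Appendix A: Proof of Theorem 1

In this appendix, $y\lesssim y'$ means $y\le K^Cy'$. Put $g=M/I$. On average, an index of mode 1 meets $d$ samples, and an index of any other mode meets $g$ samples. Note that $K,\tau,M\le I^C$.

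A vector-valued function $u$ is *isotropic* if $\mathbb Euu^T=\mathrm{Id}$. A tensor with $n\text{-rank}\le\rho$ can be written as $G(u_1(i_1),\dots,u_N(i_N))$, where $G$ is a multilinear form with $\|G\|_F=\|\mathcal X\|_{L^2}$ and the $u_n$ are isotropic. We take $u_1$ of dimension $\rho_1=\min\{a,\rho\}$, and the other factors of dimension $\rho$.

**Definition 3.** *A class $\mathcal F$ of scalar or vector-valued functions has level $\ell$ if*

$$\mathbb E\sup_{f\in\mathcal F}\widehat{\mathbb E}\,\psi\big(|f|/(K^C\ell)\big)\le C/K.$$

We first collect rules for computing levels. Each will be used a number of times bounded in terms of $N$.

**Lemma 1.**

**I.** *Levels add under sums and multiply under products. A level is unaffected if each $f$ is changed on a set $\Gamma_f$ with $\mathbb E\sup_f\widehat{\mathbb E}1_{\Gamma_f}\le C/K$.*

**II.** *Fix a set of coordinates that take $J$ joint values. Among functions of these coordinates, the $L^1$ unit ball has level $\max\{1,J/M\}$. The $L^2$ unit ball has level $\max\{1,J/M\}^{1/2}$.*

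**III.** *A scalar class has level $\sup_f\|f\|_{L^2}+\mathfrak R$. Here $\mathfrak R=\mathbb E\sup_fM^{-1}\sum_t\varepsilon_tf(\omega_t)$, with independent random signs $\varepsilon_t$.*

**IV.** *Let classes $\mathcal F_\theta$ be indexed by a subset of $[-I^C,I^C]^D$, where $D\le CM/K^3$. Suppose that each member of $\mathcal F_\theta$ is uniformly within $I^C\|\theta-\theta'\|_\infty$ of a member of $\mathcal F_{\theta'}$. If all these classes have level $\ell\ge I^{-C}$ with common constants, then so does their union.*

**V.** *Suppose that each $f\in\mathcal F$ has a random image $\tilde f$ that lies in $\mathcal F'$ with probability at least $1-C/K$. Suppose that each $\tilde f(\omega)$ is a Gaussian polynomial of degree at most $2N$ with $\mathbb E\tilde f(\omega)^2\ge|f(\omega)|^2$. Then every level of $\mathcal F'$ is a level of $\mathcal F$.*

*Proof.* **I.** Both $\psi(y+y')$ and $\psi(yy')$ are at most $\psi(y)+\psi(y')$, and $0\le\psi\le1$.

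**II.** The largest multiplicity of a joint value in the sample has expectation at most $C(M/J+\log I)$. Hence $\mathbb E\sup\widehat{\mathbb E}|f|\le C(1+J\log I/M)$ over the $L^1$ ball. For the $L^2$ ball, apply this bound to $|f|^2$.

**III.** Symmetrization and contraction give $\mathbb E\sup\widehat{\mathbb E}\psi(f/y)\le(\sup\|f\|_{L^2}+2\mathfrak R)/y$ for every $y>0$.

**IV.** It suffices to consider a net of $\exp(CD\log I)$ parameter values. For each of them, the supremum in Definition 3 has bounded differences $1/M$. By McDiarmid's inequality, maximizing over the net adds at most $\sqrt{CD\log I/M}\le C/K$ to the expectation.

**V.** Gaussian hypercontractivity gives $\mathbb E\tilde f(\omega)^4\le9^{2N}(\mathbb E\tilde f(\omega)^2)^2$. By the Paley–Zygmund inequality, $\psi(|f(\omega)|/y)\le C\,\mathbb E\psi(\tilde f(\omega)/y)$. Average this over the sample and use $\psi\le1$ on the event $\tilde f\notin\mathcal F'$. $\square$

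Our main random image is a *sketch*. Let $u$ be a factor of dimension $\rho'$, and let $b\le\rho'$. We replace $u$ by $S^TSu$, where $S$ is $b\times\rho'$ with independent $\mathcal N(0,1/b)$ entries. This reduces the rank in that mode to $b$ and preserves each entry in expectation. Since $\mathbb E(S^TS)^2=(1+(\rho'+1)/b)\,\mathrm{Id}$, it multiplies the expected squared $L^2$ norm by at most $3\rho'/b$. Different modes are sketched independently.

The next two lemmas handle two modes without sketching them. We write a point as $(\xi,i,j)$, where $i,j\in[I]$ index those two modes. The functions $v,w:[I]\to\mathbb R^\rho$ range over all isotropic maps.

**Lemma 2** (Free core). *Let $g\ge1$, and fix an isotropic $z(\xi)\in\mathbb R^q$. The class of functions $G(z(\xi),v(i),w(j))$ with $\|G\|_F\le1$ has squared level*

$$1+\frac{q\rho^2}M+\frac{\rho\sqrt q}g+\frac{\rho q}{g^2}.$$

*Proof.* By Lemma 1.II, the classes $\{|v|\}$ and $\{|w|\}$ have level $\sqrt\rho$. Also $\Pr(|z|^2>Kq)\le1/K$. By Lemma 1.I, we may therefore set the factors to zero wherever they are too large. Afterwards $|z|^2\le Kq$ and $|v|^2,|w|^2\lesssim\rho$, and all three second moment matrices are $\preceq\mathrm{Id}$.

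Write $z_t=z(\xi_t)$. Maximizing over $G$ gives

$$M^2\mathfrak R^2\le\mathbb E\sup_{v,w}\Big|\sum_t\varepsilon_tz_t\otimes v(i_t)\otimes w(j_t)\Big|^2.$$

The diagonal terms of this square contribute $\lesssim Mq\rho^2$. The $I\times I$ Gram matrices of $v$ and $w$ have Frobenius norm at most $I\sqrt\rho$. The off-diagonal terms form a bilinear expression in these two matrices, so they contribute at most $I^2\rho\|Z\|_{op}$, where

$$Z=\sum_{t\ne t'}\varepsilon_t\varepsilon_{t'}\langle z_t,z_{t'}\rangle\,E_{i_tj_t}\otimes E_{i_{t'}j_{t'}}.$$

We claim that $\mathbb E\|Z\|_{op}\lesssim g\sqrt q+q$. Assign the sample indices to two parts at random. Then $Z$ is four times the average of the sum restricted to $t$ in the first part and $t'$ in the second. So it suffices to treat a fixed split.

Apply (5) conditionally on the sample. Each of the four flattenings is block diagonal after permuting its rows and columns. The entries of a block are the numbers $\langle z_t,z_{t'}\rangle$ with $(t,t')\in\Gamma\times\Gamma'$, each occurring once. Here $\Gamma$ consists of the indices in the first part with a prescribed value of $i_t$, or with a prescribed value of $j_t$. The set $\Gamma'$ is defined likewise in the second part. The squared Frobenius norm of the block is

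$$\sum_{t'\in\Gamma'}z_{t'}^THz_{t'},\qquad H=\sum_{t\in\Gamma}z_tz_t^T. \tag{6}$$

The following bounds hold for all blocks, outside an event whose probability is any prescribed negative power of $I$. First, $|\Gamma|,|\Gamma'|\lesssim g$, and so $\operatorname{tr}H\lesssim gq$. The $z_t$ are independent of these sets, so Property 1.III gives $\|H\|_{op}\lesssim g+q$. Given $H$, the terms of (6) are independent, have means at most $\operatorname{tr}H$, and are $\lesssim q(g+q)$. By Chernoff's inequality, (6) is $\lesssim g^2q+q^2$.

Since $\|Z\|_{op}\le I^C$ always, the claim follows. Lemma 1.III and $M=gI$ finish the proof. $\square$

**Lemma 3** (Fixed core). *Fix $B(\xi)\in\mathbb R^{\rho\times\rho}$ with $\mathbb E\|B\|_F^2\le F^2$ and $\mathbb E\|B\|_{op}\le\beta$. Put $s=\sqrt{\rho/g}$. The class of functions $v(i)^TB(\xi)w(j)$ has level $(1+s)F+s^2\beta$.*

*Proof.* By Lemma 1.I, we may set $B$ to zero wherever $\|B\|_{op}>K\beta$. Define positive definite matrices $D_1,D_2$ by

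$$D_1^2=F^{-2}\,\mathbb EBB^T+\rho^{-1}\mathrm{Id},\qquad D_2^2=F^{-2}\,\mathbb EB^TB+\rho^{-1}\mathrm{Id},$$

and put $\bar B=D_1^{-1}BD_2^{-1}$. Then $\|\bar B\|_{op}\le\rho K\beta$. Moreover, $\mathbb E\bar B\bar B^T$ and $\mathbb E\bar B^T\bar B$ are both $\preceq\rho F^2\,\mathrm{Id}$.

Since $\operatorname{tr}D_1^2,\operatorname{tr}D_2^2\le2$, the stacked vectors $(D_1v(i))_i$ and $(D_2w(j))_j$ have squared length at most $2I$. Hence Property 1.II gives

$$\mathfrak R\le\frac{2I}M\,\mathbb E\Big\|\sum_t\varepsilon_tE_{i_tj_t}\otimes\bar B(\xi_t)\Big\|_{op}\lesssim\frac{\sqrt{g\rho}\,F+\rho\beta}g.$$

Now apply Lemma 1.III. $\square$

Sketching $p$ modes to dimension $b$ would inflate the level by $(\rho/b)^{p/2}$. The next lemma saves one of these factors.

**Lemma 4.** *Suppose that $d\ge I$ and $g\le K^3\rho$. Let $b$ be a positive integer with*

$$b\le g/K^3,\qquad b^{k-2}\rho^2\le d/K^3. \tag{7}$$

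*Put $\sigma=\sqrt{\rho/b}$ and $s=\sqrt{\rho/g}$. Then the class in Theorem 1 has level $\sigma^{k-2}s$.*

*Proof.* We have $1\lesssim s\le\sigma$. Fix $p$ modes other than mode 1, and relabel their factors as $u_1,\dots,u_p$. Let $\mathcal F_p$ consist of the functions $G_{i_1}(u_1,\dots,u_p)$, where the factors are isotropic of dimension $\rho$ and $\mathbb E_{i_1}\|G_{i_1}\|_F^2\le1$. The multilinear maps $G_{i_1}$ may be vector-valued, and no rank constraint is imposed on mode 1.

By Lemma 1.II and $d\ge I$, the class $\mathcal F_1$ has level $1$. We show by induction that $\mathcal F_p$ has level $\sigma^{p-2}s$ for $2\le p\le k$. Taking the inner product with a Gaussian vector and applying Lemma 1.V reduces each step to scalar functions.

*Splitting the core.* Let $\mathcal K$ be the convex set of cores whose flattening along every nontrivial bipartition $\pi$ of the $p$ modes has spectral norm at most $1/s$. Its support function is

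$$h_{\mathcal K}(Z)=s^{-1}\min\Big\{\sum_\pi\|Z^\pi\|_{*,\pi}:\ \sum_\pi Z^\pi=Z\Big\},$$

where $\|\cdot\|_{*,\pi}$ is the nuclear norm of the flattening. Let $G^0$ be the Euclidean projection of $G$ onto $\mathcal K$. Then $\|G^0\|_F\le\|G\|_F$ and $h_{\mathcal K}(G-G^0)=\langle G-G^0,G^0\rangle\le\|G\|_F^2$. Thus, slice by slice,

$$G_{i_1}=G^0_{i_1}+\sum_\pi G^\pi_{i_1},\qquad G^0_{i_1}\in\mathcal K,\qquad\mathbb E_{i_1}\sum_\pi\|G_{i_1}^\pi\|_{*,\pi}\le s.$$

*The parts of small nuclear norm.* Suppose that $\pi$ has sides of sizes $p'$ and $p-p'$. Take the singular value decomposition of each $G^\pi_{i_1}$, and give the square root of each singular value to each side. By Cauchy–Schwarz, the resulting function is bounded by $s|f'||f''|$ with $f'\in\mathcal F_{p'}$ and $f''\in\mathcal F_{p-p'}$. By induction and $s\le\sigma$, these two classes have levels $\sigma^{p'-1}$ and $\sigma^{p-p'-1}$. So this part has level $s\sigma^{p-2}$.

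*The part of small spectral norm.* Sketch the first $p-2$ factors to dimension $b$, and put

$$B(\xi)=G^0_{i_1}(\tilde u_1,\dots,\tilde u_{p-2},\cdot,\cdot).$$

Averaging over the sketches and over $\xi$, we claim that

$$\mathbb E\|B\|_F^2\le C\sigma^{2(p-2)},\qquad\mathbb E\|B\|_{op}\lesssim\sigma^{p-2}/s. \tag{8}$$

The first bound was noted when we defined sketches. For the second, fix $u\ne0$ and put $e=u/|u|$. Conditioning on $Se$ shows that $S^TSu$ has the distribution of

$$\big(\chi-\sqrt{\chi/b}\,\langle z,e\rangle\big)u+\sqrt{\chi/b}\,|u|\,z,$$

where $b\chi$ is chi-squared with $b$ degrees of freedom and $z$ is an independent standard Gaussian vector. The coefficient of $u$ has bounded second moment, and $\mathbb E|u|^2/b=\sigma^2$.

Expand $B$ multilinearly in these two summands. By isotropy, a term containing the first summand at least once has root mean square Frobenius norm at most $C\sigma^{p-3}\le C\sigma^{p-2}/s$. The remaining term contracts $G^0_{i_1}$ with independent Gaussian vectors. By (5) and $G^0_{i_1}\in\mathcal K$, its expected spectral norm is $\lesssim\sigma^{p-2}/s$. This proves (8).

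By Markov's inequality, with probability at least $1-C/K$ over the sketches, both bounds in (8) hold up to powers of $K$ for the average over $\xi$ alone. For each such $B$, Lemma 3 gives the level $\sigma^{p-2}s$.

Finally, $B$ is described by $p-2$ isotropic factors of dimension $b$ and by $ab^{p-2}\rho^2$ coefficients, all bounded by $I^C$. By (7), this makes at most $CM/K^3$ parameters. Lemma 1.IV and Lemma 1.V complete the induction. $\square$

**Proof of Theorem 1:**

*Proof.* Put $x=\rho^{k-2}/I$ and $\Lambda=\rho I/a=\rho d/g$. The hypothesis gives

$$d\ge\tau Ix^{1/k},\qquad d\ge\tau Ix^{1/(k-1)},\qquad d\ge\tau\rho^k/I. \tag{9}$$

We must obtain the squared level $1+\Lambda/\sqrt\tau$. There are four cases.

**I. $g\ge K^3\rho$.** The factors have at most $NI\rho\le NM/K^3$ entries. For fixed factors, the class is the unit ball of a function space of dimension at most $\rho^N$, so $\mathfrak R^2\le\rho^N/M$. Lemma 1.III and Lemma 1.IV give the squared level $1+\rho^N/M\le1+\Lambda/\tau$.

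**II. $g\le K^3$.** We have

$$|\mathcal X(\omega)|\le\|G(u_1(i_1),u_2(i_2),\cdot,\dots,\cdot)\|_F\prod_{n\ge3}|u_n(i_n)|.$$

Here $g\lesssim1$ and $d\lesssim I$. Lemma 1.I and Lemma 1.II therefore give the squared level

$$\frac Id\Big(\frac\rho g\Big)^{k-1}=\Lambda\,a^{2-k}x\Big(\frac Id\Big)^k\le\Lambda\tau^{-k}.$$

**III. $K^3<g<K^3\rho$ and $x\le1$.** Sketch mode 1 to dimension $b_1=\min\{\rho_1,\lfloor d/K^3\rfloor\}$. Sketch modes $2,\dots,N-2$ to dimension $b=\lfloor g/K^3\rfloor$. Put $q_0=\rho_1\rho^{k-2}$ and $q=b_1b^{k-2}$.

With probability at least $1-1/K$, the sketched tensor has squared norm $\lesssim q_0/q$. Isotropic factors for its first $N-2$ modes have at most $CM/K^3$ entries. Once these are fixed, Lemma 2 applies with $z$ equal to their tensor product. The term $1$ in that lemma can be absorbed, because $g\lesssim\rho$. By Lemma 1.IV and Lemma 1.V, we obtain the squared level

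$$\Lambda\Big(\frac{q_0\rho}{dI}+\frac{q_0}{dg}+\frac{q_0}{d\sqrt q}\Big).$$

By (9), the first term in parentheses is at most $\rho^k/(dI)\le1/\tau$. Since $\rho_1\le a$, the second is at most $x(I/d)^2\le\tau^{-2}$.

It remains to bound the square of the third term. If $k=2$, then

$$\frac{q_0^2}{d^2q}\lesssim\frac\rho{d^2}+\frac{\rho^2}{d^3}\le2\tau^{-2},$$

because $d^2\ge\tau^2I$ and $d\ge\tau\rho^2/I$. If $k\ge3$, then $d\ge\tau Ix^{1/k}\ge\tau\rho$. Hence $b_1=\rho_1$ and $q\gtrsim\rho_1g$, which gives

$$\frac{q_0^2}{d^2q}\lesssim\frac{\rho_1\rho^{2k-4}}{d^2g}\le x^2\Big(\frac Id\Big)^3\le\tau^{-3}.$$

So $\Lambda/\tau$ is a squared level.

**IV. $K^3<g<K^3\rho$ and $x>1$.** Now $k\ge4$, since $\rho\le I$. Also $d\ge\tau I$ and $d^2\ge\tau^2\rho^k$. Let $b=\lceil b_0\rceil$, where

$$b_0^{k-2}=\sqrt\tau\,\rho^{k-2}/d.$$

By (9), $b_0\le x^{1/(k-1)}$ and $g\ge d/I\ge\tau x^{1/(k-1)}$. Hence $b\le2g/\tau$. Moreover,

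$$b^{k-2}\rho^2\le2^{k}\max\{\rho^2,\ \sqrt\tau\,\rho^k/d\}\le2^kd/\tau.$$

Thus (7) holds, and Lemma 4 gives the squared level $(\rho/b)^{k-2}\rho/g\le\Lambda/\sqrt\tau$. $\square$

## Appendix B: Proof of Theorem 2

Suppose first that $m>I^{N+2}$. By Chernoff's inequality, every entry is then drawn at least $m/(2I^N)$ times with the required probability, and (4) follows. We may therefore assume that

$$\tau m_*(I,R)\le m\le I^{N+2},$$

where $\tau$ is a large power of $L$, chosen last. In particular, $I$ is large.

Put $\nu(\mathcal Z)=I^{-N/2}\|\mathcal Z\|_*$. Let $\mathcal Z^{[\rho]}$ be the higher-order SVD of $\mathcal Z$ truncated at rank $\rho$ [18], with $\mathcal Z^{[0]}=0$. Its squared error is at most the sum of the discarded squared singular values over all modes. Therefore

$$\|\mathcal Z-\mathcal Z^{[\rho]}\|_{L^2}\le\nu(\mathcal Z)/\sqrt{\rho+1}. \tag{10}$$

For a mode $n$ and a nonempty set $A\subset[I]$, let $\widehat{\mathbb E}_A$ be the average over the draws with $i_n\in A$. Put $\alpha=|A|/I$.

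**Lemma 5.** *There is $C_1=C_1(N)$ such that the following holds whenever $K\ge\log I$ and $\tau\ge K^{C_1}$. With probability at least $1-I^{-20}$, every slice receives between $m/(2I)$ and $2m/I$ draws, and the statements below hold for all $n$ and $A$.*

**I.** *If $n\text{-rank}(\mathcal Z)\le2R$, $\nu(\mathcal Z)\le1$, and $\rho\ge0$ is an integer, then*

$$\widehat{\mathbb E}_A\,\psi\Big(\frac{\mathcal Z-\mathcal Z^{[\rho]}}{\ell_\rho}\Big)\le\frac1K,\qquad\ell_\rho=K^{C_1}\Big(\frac1{\sqrt{\alpha(\rho+1)}}+\frac1{\alpha\tau^{1/4}}\Big).$$

**II.** *If $h$ depends on a single coordinate other than $i_n$ and $\|h\|_{L^1}\le1$, then $\widehat{\mathbb E}_A\psi(h/\ell_0)\le1/K$.*

*Proof.* The slice counts follow from Chernoff's inequality. Fix $n$ and $A$, and condition on which draws satisfy $i_n\in A$. We need only treat the case where their number $M$ lies in $[\alpha m/2,2\alpha m]$. These draws are independent and uniform on the corresponding box.

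Apply Theorem 1, with $K^3$ and $c\tau$ in place of $K$ and $\tau$, to every rank up to $\min\{2R,I\}$. Apply Lemma 1.II, with the same parameters, to the functions $h$. By McDiarmid's inequality, each supremum exceeds its mean by $K^{-3}$ with probability at most $\exp(-2M/K^6)\le I^{-40|A|}$. A union bound makes all these suprema at most $C/K^3$. Since $I/M\le2/(\alpha\tau)$, this proves II.

For I, put $\rho_0=\rho$ and $\rho_{j+1}=2\rho_j+1$. Then $\mathcal Z-\mathcal Z^{[\rho]}$ is a sum of $O(\log I)$ differences $\mathcal Z^{[\rho_{j+1}]}-\mathcal Z^{[\rho_j]}$. The $j$th difference has ranks at most $\min\{\rho_{j+1},2R,I\}$. By (10), its $L^2$ norm on the box is at most $2/\sqrt{\alpha(\rho_j+1)}$. The scale supplied for it by Theorem 1 is thus at most

$$\frac{2K^C}{\sqrt{\alpha(\rho_j+1)}}\Big(1+\frac{\rho_{j+1}}{\alpha\sqrt{c\tau}}\Big)^{1/2}\le\ell_\rho.$$

Subadditivity of $\psi$ gives the bound $C\log I/K^3\le1/K$. $\square$

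Let $\mathcal U_n$ be the range of $P_n$.

**Lemma 6.** *With probability at least $1-I^{-20}$, the following holds for every mode $n$, every mode-$n$ slice, and every $f\in\bigotimes_{n'\ne n}\mathcal U_{n'}$. At least a fraction $1/(4\kappa)$ of the draws in the slice satisfy $|f|\ge\|f\|_{L^2}/2$.*

*Proof.* This space has an isotropic basis $z$ with $|z|^2\le\kappa$. Each slice has at least $m/(2I)\ge C\kappa\log I$ draws, outside an event of negligible probability. By Property 1.III, the sample mean of $f^2$ in each slice is at least $\|f\|_{L^2}^2/2$, simultaneously for all $f$. Now use $f^2\le\kappa\|f\|_{L^2}^2$. $\square$

**Proof of Theorem 2:**

*Proof.* We use Lemma 6, together with Lemma 5 for two values of $K$ that are fixed powers of $L$. Suppose that $\mathcal X\ne\mathcal T$, and put

$$\Delta=(\mathcal X-\mathcal T)/\|\mathcal X-\mathcal T\|_{L^1}.$$

We must show that $\widehat{\mathbb E}\Delta^2\ge L^{-C}$. We may assume that $\widehat{\mathbb E}\Delta^2\le1$.

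*Step 1: Decomposition of the error.* Let $\mathcal E_0$ be $\Delta$ multiplied by $P_n$ in every mode $n$. Let $\mathcal E_n$ be $\Delta$ multiplied by $P_{n'}$ in every mode $n'\ne n$. For $S\subset[N]$, let $\Delta_S$ be $\Delta$ multiplied by $P_n^\perp$ for $n\in S$ and by $P_n$ for $n\notin S$. Then

$$\Delta=\sum_{n=1}^N\mathcal E_n-(N-1)\mathcal E_0+\mathcal Z,\qquad\mathcal Z=\sum_{|S|\ge2}\Delta_S. \tag{11}$$

Let $h_n(i)$ be the $L^2$ norm of the $i$th mode-$n$ slice of $\mathcal E_n$. Every entry of every $P_n$ is at most $\mu r/I$ in absolute value, and $\|\Delta\|_{L^1}=1$. It follows that

$$|\mathcal E_0(\omega)|\le\kappa,\qquad\|h_n\|_{L^1}\le\kappa,\qquad|\mathcal E_n(\omega)|\le\sqrt\kappa\,h_n(i_n). \tag{12}$$

Let $Q_n=\bigotimes_{n'\ne n}P_{n'}$. Deleting off-diagonal blocks does not increase the nuclear norm, so

$$\|\mathcal X_{(n)}\|_*\ge\|P_n\mathcal X_{(n)}Q_n\|_*+\|P_n^\perp\mathcal X_{(n)}Q_n^\perp\|_*.$$

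Summing over $n$ and using $\|\mathcal X\|_*\le\|\mathcal T\|_*$ gives

$$\sum_n\|P_n^\perp\Delta_{(n)}Q_n^\perp\|_*\le\|\mathcal E_0\|_*\le N\sqrt r\,\kappa I^{N/2}.$$

For $|S|\ge2$, this bounds the nuclear norm of $\Delta_S$ in each mode $n\in S$, and hence also its Frobenius norm. In the other modes $\Delta_S$ has rank at most $r$. Therefore

$$\nu(\mathcal Z)\le Cr\kappa,\qquad n\text{-rank}(\mathcal Z)\le R+r\le2R. \tag{13}$$

The rank bound holds because each mode space of $\mathcal Z$ lies in the sum of the corresponding spaces of $\mathcal X$ and $\mathcal T$.

*Step 2: The error is not concentrated on few slices.* Take $K$ to be a power of $L$ with $K>4(N+2)\kappa$ and $K\ge\log I$. Fix $n$, and let $A$ index the $a=\alpha I$ largest values of $h_n$. Put

$$\ell=K^{C_2}\big(\alpha^{-1/2}+\tau^{-1/4}\alpha^{-1}\big),$$

where $C_2$ is a sufficiently large constant.

Equation (11) writes $\mathcal E_n$ as a sum of $N+2$ terms $f$, and each of them satisfies $\widehat{\mathbb E}_A\psi(f/\ell)\le1/K$:

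- For $\Delta$, use $\widehat{\mathbb E}_A\Delta^2\le2/\alpha$.
- For $(N-1)\mathcal E_0$, use (12).
- For $\mathcal Z$, use (13) and Lemma 5.I with $\rho=0$.
- For $\mathcal E_{n'}$ with $n'\ne n$, use (12) and Lemma 5.II.

Hence $\widehat{\mathbb E}_A\psi(\mathcal E_n/\ell)<1/(4\kappa)$. If $h_n\ge2\ell$ throughout $A$, this would contradict Lemma 6. So, for every $a$, the $a$th largest value of $h_n$ is at most

$$2K^{C_2}\big(\sqrt{I/a}+\tau^{-1/4}I/a\big).$$

As a function of $a\in[I]$, the sequence $\sqrt{I/a}$ has mean square at most $1+\log I$. The sequence $I/a$ has mean at most $1+\log I$. Combining this with (11)–(13), we obtain nonnegative functions $f',f''$ such that

$$|\Delta|\le f'+f'',\qquad\|f'\|_{L^2}\le B,\qquad\|f''\|_{L^1}\le B\tau^{-1/4}.$$

Here $B$ is a power of $L$ that does not depend on $\tau$.

Take $\tau\ge(2B)^4$. Then $\min\{|\Delta|,f'\}$ has mean at least $1/2$ and $L^2$ norm at most $B$. By the Paley–Zygmund inequality, it is at least $1/4$ on a fraction $1/(16B^2)$ of all entries. With $\delta=1/(256B^2)$, this gives

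$$\mathbb E_\omega\psi(\Delta(\omega))\ge4\delta. \tag{14}$$

*Step 3: The sample detects the error.* Put $\mathcal Z'=\mathcal Z-\mathcal Z^{[\rho]}$. Apply (10), (13) and Lemma 5.I, now with $A=[I]$ and with $\max\{K,1/\delta\}$ in place of $K$. If $\rho$ and $\tau$ exceed suitable powers of $L$, then

$$\|\mathcal Z'\|_{L^2}\le\delta,\qquad\widehat{\mathbb E}\psi(\mathcal Z')\le\delta. \tag{15}$$

Fix such a $\rho\le L^C$. By (11), the tensor $\Delta'=\Delta-\mathcal Z'$ has ranks at most $\rho'=r+r^{N-1}+\rho$. Its entries are bounded by $I^C$.

The tensors with these two properties have a $\delta/4$-net in the maximum norm whose cardinality is at most $\exp(C(\rho'I+\rho'^N)\log I)$. Since $m\ge\tau I$, Hoeffding's inequality gives

$$|\widehat{\mathbb E}\psi(\Delta')-\mathbb E_\omega\psi(\Delta')|\le\delta$$

for all of them with probability at least $1-I^{-20}$, once $\tau$ is a large enough power of $L$. Together with (14) and (15), this yields

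$$(\widehat{\mathbb E}\Delta^2)^{1/2}\ge\widehat{\mathbb E}\psi(\Delta)\ge\widehat{\mathbb E}\psi(\Delta')-\delta\ge\mathbb E_\omega\psi(\Delta)-3\delta\ge\delta.$$

None of the events used depends on $\mathcal X$, so (4) follows. $\square$

## Appendix C: Proof of Theorem 3

Normalize $\|\mathcal T\|_{L^2}=1$, so that $|\mathcal T(\omega)|\le\sqrt\kappa$ for all $\omega$. Let $\epsilon=L^{-C_3}$, where $C_3=C_3(N)$ is sufficiently large. The case $m=0$ is trivial. If $m\ge1$, the hypothesis of either lemma below forces $I$ to be large. As in (3), put $x=R^{k-2}/I$.

**Lemma 7** (Refitting one slice). *If $m\le\epsilon I^2\max\{x^{1/k},x^{1/(k-1)}\}$, then the conclusion of Theorem 3 holds.*

*Proof.* Choose a mode-1 slice of $\mathcal T$ with squared Frobenius norm at least $I^{N-1}$. Let $\mathcal T'$ be $\mathcal T$ with this slice set to zero. No singular value of any unfolding increases. In mode 1, the sum of the squared singular values drops by at least $I^{N-1}$, and each singular value is at most $I^{N/2}$. Hence

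$$\|\mathcal T'\|_*\le\|\mathcal T\|_*-\tfrac12I^{(k-1)/2}. \tag{16}$$

Put $d=m/I$ and $p=R-r$, so that $R\le2rp$. The hypothesis gives

$$d\le pI,\qquad d^2\le\epsilon I^{k-1},\qquad\min\{d,I\}\,d^{k-1}\le\epsilon I^{k-1}R^{k-2}.$$

For the middle inequality, note that $d\le\epsilon\sqrt I$ when $k=2$. When $k\ge3$, we have $d\le\epsilon I^{2-2/(k-1)}\le\epsilon I^{(k-1)/2}$. Consequently,

$$\Theta:=d^2+\min\{d,I\}\,d^{k-1}p^{2-k}\le C\epsilon r^kI^{k-1}. \tag{17}$$

Partition the values of $i_2$ into $p$ classes of size at most $2I/p$. This divides the draws in the chosen slice into $p$ groups. Their sizes $n_1,\dots,n_p$ are binomial, with means at most $2d/p$.

Say that a draw has a *private index* if, in some mode $n\ge3$, no other draw in its group shares its index. If a draw has no private index, then the modes $3,\dots,N$ can be partitioned into $j$ blocks, each matched by a different draw of the group. The expected number of such draws is therefore at most

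$$Cd\sum_{j=1}^{k-1}(d/p)^jI^{1-k}\le C\big(d^2+d^kp^{1-k}\big)I^{1-k}\le C\Theta I^{1-k}. \tag{18}$$

The last step uses $d/p\le\min\{d,I\}$.

Suppose that every draw in the slice has a private index. For group $j$, form the tensor product of the indicator vectors of the indices that the group uses in each mode. For each draw $\omega$ in the group, replace the entry $1$ at one of its private indices by $\mathcal T(\omega)$. The resulting rank-one tensor $\mathcal S_j$ agrees with $\mathcal T$ on group $j$ and vanishes at every other sampled position. Moreover,

$$\|\mathcal S_j\|_*=N\|\mathcal S_j\|_F\le N\sqrt{\kappa\min\{n_j,2I/p\}\,n_j^{k-1}}. \tag{19}$$

The sum of the right sides of (19) has expectation at most $C\sqrt{\kappa\Theta}$. Indeed, if $d\le p$, then $\mathbb En_j^{k/2}\le Cd/p$. If $d\ge p$, then $\mathbb En_j^y\le C(d/p)^y$ for $0<y\le k$.

By (17), (18) and Markov's inequality, with probability at least $1-1/L$ every draw has a private index and $\sum_j\|\mathcal S_j\|_*<\frac12I^{(k-1)/2}$. The tensor $\mathcal X=\mathcal T'+\sum_j\mathcal S_j$ then fits all observations and has ranks at most $r+p=R$. By (16), $\|\mathcal X\|_*<\|\mathcal T\|_*$. $\square$

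**Lemma 8** (Storing the samples in the core). *If $R^k\ge I^{3/2}$ and $m\le\epsilon R^k$, then the conclusion of Theorem 3 holds.*

*Proof.* Put $J=\lceil2N\log_2I\rceil$ and $b=\lfloor R/J\rfloor$. For large $I$ we have $b\ge I^{1/N}$. A *hashing* assigns each index in each mode independently to one of $b$ buckets, and so partitions $[I]^N$ into cells. Two points at Hamming distance $j$ share a cell with probability $b^{-j}$. Put

$$\eta=m(2/b)^N\le C\epsilon J^N/R\le1/12.$$

For fixed $\omega$, the sum $\sum_{t:\,\omega_t\ne\omega}b^{-\operatorname{dist}(\omega,\omega_t)}$ has independent terms in $[0,1/b]$. Its mean is at most $m(1/I+1/b)^N\le\eta$. By Chernoff's inequality, with probability at least $1-I^N2^{-b/2}\ge1-1/L$, this sum is at most $1/2$ for every $\omega$. Fix a sample with this property.

Take $J$ independent hashings. With probability at least $1-I^N2^{-J}\ge3/4$, each point of $\Omega$ is the only sampled point in its cell for at least one hashing. The total measure of the occupied cells, summed over the hashings, has mean at most $J\eta$. So it is at most $2J\eta$ with probability at least $1/2$. Fix hashings with both properties.

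For each $\omega\in\Omega$, choose a cell $\Gamma_\omega$ that contains $\omega$ and no other sampled point. Put

$$\mathcal X=\sum_{\omega\in\Omega}\mathcal T(\omega)1_{\Gamma_\omega}.$$

This tensor fits every observation. It is a sum of $J$ tensors, each constant on the cells of one hashing, so its ranks are at most $Jb\le R$. Also $\|\mathcal X\|_{L^2}^2\le2\kappa J^2\eta$. Therefore

$$\nu(\mathcal X)\le N\sqrt R\,\|\mathcal X\|_{L^2}\le N\sqrt{C\kappa\epsilon J^{N+2}}<N\le\nu(\mathcal T).\qquad\square$$

**Proof of Theorem 3:**

*Proof.* Choose the constant so that $m\le\epsilon\,m_*(I,R)/3$. If one of the first two terms of (3) is the largest, apply Lemma 7. Otherwise $R^k\ge I^2x^{1/k}\ge I^{3/2}$ and $m\le\epsilon R^k$, so Lemma 8 applies. $\square$
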